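# Knowing the gaps in $\mathcal X$-armed bandits: adaptivity to smoothness under a two-sided margin condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider stochastic continuum-armed bandits in which the reward function is weakly Lipschitz with unknown exponent $\alpha$, and the $\Delta$-optimal set has volume of exact order $\Delta^\beta$ for a known $\beta>1$. Locatelli and Carpentier (2018) showed that a learner who knows the *maximum* can adapt to $\alpha$. We ask what happens if it is instead given the exact distribution of the *gaps* to the maximum. We determine the minimax cumulative regret, and prove that this information does not allow adaptivity to all $\alpha$.

For $\beta\ge2$ our lower bound is tight, and the failure is confined to a narrow range. A single strategy attains, for every $\alpha$, the larger of the minimax rate and $n^{\phi^*}$. The exponent $\phi^*=\phi^*(\beta)$ is explicit, lies in $(1/2,\,0.515)$, and cannot be lowered. Without the gap distribution, no strategy is minimax for two values of $\alpha$. Rates are up to logarithmic factors. The lower bounds use Gaussian noise and a large enough margin constant.

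**Keywords:** continuum-armed bandits, adaptivity, margin condition, extra-information, lower bounds

## 1. Introduction

A bandit learner pulls $n$ arms in sequence and observes a noisy reward after each pull. Its *cumulative regret* is the expected reward it loses by not always pulling the best arm. When the arms are the points of $[0,1]^d$, the learner must decide how finely to search for a narrow peak of the mean reward $f$. The right resolution depends on the smoothness of $f$, which is rarely known.

**Continuum-armed bandit problems.** Suppose that $f$ has smoothness $\alpha$, and that the arms within $\Delta$ of its maximum $M(f)$ have volume $V(\Delta)=O(\Delta^\beta)$. Put $D=d/\alpha-\beta$. If $\alpha$ is known, the minimax regret is $n^{(1+D)/(2+D)}$ up to logarithms (Auer et al., 2007; Bubeck et al., 2011; Kleinberg et al., 2013; Locatelli and Carpentier, 2018). The local and instance-dependent lower bounds of Wang et al. (2018) and Potfer and Perchet (2026) refine this picture. They do not require $V(\Delta)\gtrsim\Delta^\beta$ of the competing reward functions.

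The literature on infinitely many arms assumes the two-sided condition $V(\Delta)\asymp\Delta^\beta$, but no smoothness (Berry et al., 1997; Wang et al., 2008). There the rate is $\max\{\sqrt n,n^{\beta/(1+\beta)}\}$. We make both assumptions. We take $\beta>1$, since otherwise the rate $\sqrt n$ needs no smoothness.

**Adaptivity in continuum-armed bandits.** Locatelli and Carpentier (2018, Theorem 3) proved that regret $R$ on a smoother class forces regret of order $nR^{-1/(1+D)}$ on a rougher one, when $R$ is below the minimax rate of the latter. Hence no strategy is minimax for both. Hadiji (2019) showed that this trade-off is exact when there is no margin condition. Krishnamurthy et al. (2019) and Liu et al. (2021) obtained related trade-offs. Self-similarity restores adaptivity, because it makes the smoothness learnable (Minsker, 2013; Gur et al., 2022).

**Adaptivity in statistics.** Honest confidence balls in $L_2$ can adapt over a limited window of smoothness values (Robins and van der Vaart, 2006), because testing is easier than estimation. We find a similar effect in bandits: checking that no better arm exists can be cheaper than finding one. We also borrow from endpoint estimation (Hall, 1982), where the known shape of a tail is used to extrapolate to its end.

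**Learning with extra-information.** For finitely many arms, Bubeck et al. (2013) considered two kinds of side information, the best mean and the gap. Locatelli and Carpentier (2018) carried the first to the continuum, and showed that it allows adaptivity to $\alpha$. They asked which natural conditions have this effect. We study the second kind in its strongest form: the learner receives the whole function $V$. It thus knows the distribution of the mean reward of a random arm, up to a shift.

### 1.1. Contributions and Outline

Define
$$\kappa=\frac{\beta(1+D)}{\beta+D},\qquad \tau=\frac{(2\beta-1)(1+D)}{2\beta-1+\beta D},\qquad \theta=\frac{\kappa}{1+\kappa}.\tag{1}$$
If $D=0$ then $\tau=\kappa=1$. If $D>0$ then $1<\tau<\kappa<\min\{1+D,\beta\}$.

The following results hold under the assumptions of Section 2, up to logarithmic factors. We write $R\ge\sqrt n$ for the regret allowed on the smoothest class.

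- For $\beta>1$ the minimax regret is $n^\theta$, whether or not $V$ and $M(f)$ are known (Theorem 1). When $D>0$, this is polynomially below both classical rates.
- Without extra-information, the best possible regret on the other classes is $R+nR^{-1/\kappa}$. Adaptivity fails for every pair of classes.
- Our main lower bound shows that a learner who knows $V$ still suffers $nR^{-1/\tau}$ (Theorem 2). Full adaptivity therefore fails for every $\beta>1$.
- For $\beta\ge2$ and known $V$, one strategy attains $R+n^\theta+nR^{-1/\tau}$ on all classes at once (Theorem 3). This determines exactly which sets of smoothness values allow adaptivity (Corollary 2).

For $1<\beta<2$ and known $V$, we do not determine the exact trade-off.

Section 2 gives the setting and a search Subroutine. Section 3 contains the lower bounds, and Section 4 the matching strategy. The proofs are in the appendices.

## 2. Preliminaries

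### 2.1. Objective

Let $f:[0,1]^d\to[0,1]$ be measurable. At time $t\le n$ the learner picks $X_t$ and observes $Y_t=f(X_t)+\xi_t$. Given the past and $X_t=x$, the noise $\xi_t$ has a centered 1-sub-Gaussian law that depends only on $x$. In all lower bounds this law is $\mathcal N(0,1)$.

We write $|\cdot|$ for the sup norm and $\mu$ for Lebesgue measure, and we set
$$M=M(f)=\sup f,\qquad u=M-f,\qquad \mathcal X(\Delta)=\{u\le\Delta\},\qquad V(\Delta)=\mu(\mathcal X(\Delta)).$$
We call $u(x)$ the *gap* of $x$. The regret is $R_n=\sum_{t\le n}u(X_t)$. The learner always knows $n$, $d$ and $\beta$. In the *known gaps* setting it also knows $V$. The notation $\tilde O$ hides powers of $\log n$.

### 2.2. Assumptions

The first assumption is the weak Lipschitz condition of Locatelli and Carpentier (2018), with their normalization.

**Assumption 1** *For all $x,y$, we have $f(x)-f(y)\le\max\{u(x),|x-y|^\alpha\}$.*

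The second adds a lower bound to their margin condition.

**Assumption 2** *For all $\Delta\in(0,1]$, we have $B^{-1}\Delta^\beta\le V(\Delta)\le B\Delta^\beta$.*

For instance, a conical maximum has $\beta=d$, and a non-degenerate quadratic maximum has $\beta=d/2$.

**Definition 1** *Fix $\beta>1$ and $B\ge1$. For $0<\alpha\le d/\beta$, let $\mathcal Q(\alpha,\beta)$ be the set of functions satisfying Assumptions 1 and 2.*

These classes grow as $\alpha$ decreases, so $\mathcal Q(d/\beta,\beta)$ is the smallest. We regard $D,\kappa,\tau,\theta$ as functions of $\alpha$. Our lower bounds assume $B\ge B_0$, where $B_0=B_0(d,\beta)$ is the least number such that
$$B_0\ge4^\beta\qquad\text{and}\qquad\big(1-(2/3)^{\beta/d}\big)\,2^{-\beta/d}B_0^{1/d}\ge2 .$$

We will often use the following consequence of (1), valid for all $R>0$:
$$R^{-\frac{\beta+D}{1+D}}=\big(R^{-1/\kappa}\big)^\beta=R^{\beta-1}\big(R^{-1/\tau}\big)^{2\beta-1}.\tag{2}$$

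### 2.3. A search strategy with a regret budget

Put $\Delta_i=2^{-i}$. An *evaluation of $x$ at accuracy $\Delta$* is the average of $\lceil\Delta^{-2}\log^2n\rceil$ fresh pulls of $x$, clipped to $[0,1]$.

The Subroutine first eliminates dyadic cubes, as in Locatelli and Carpentier (2018), but its mesh is set by a regret budget instead of $\alpha$. It then draws random arms, as in Wang et al. (2008), and runs successive elimination on them (Even-Dar et al., 2006).

**Algorithm 1: Subroutine $\mathtt{SR}(R,l)$**

*Input:* a precision $\epsilon=\Delta_l$ with $l\ge1$, and a budget $R$ with $\sqrt n\le R\le n\epsilon$.

Let $w_i=\Delta_i^{\beta-1}/R$. Let $q$ be the largest $i\ge0$ such that $\Delta_i\ge\min\{1,\epsilon(R\epsilon)^{1/(\beta-1)}\}$.

1. Set $A_0=[0,1]^d$. For $i=1,\dots,q$, split $A_{i-1}$ into dyadic cubes of the largest volume not exceeding $w_i$. Evaluate their centers at accuracy $\Delta_i$. Let $A_i$ be the union of the cubes whose evaluation is within $5\Delta_i$ of the largest.
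2. For $i=0,\dots,q$, draw $\lceil R\Delta_i\log^2n\rceil$ independent uniform points in $A_i$. Call all these points *probes*.
3. For $j=1,\dots,l+5$, evaluate the remaining probes at accuracy $\Delta_j$. Keep those whose evaluation is within $3\Delta_j$ of the largest.

*Output:* the probe $\hat x$ with the largest evaluation in the last round, and this evaluation $\hat y$.

The input conditions give $R\epsilon\ge1$ and $q\le l\le\frac12\log_2n$.

We say that an event has *overwhelming probability* if its probability is at least $1-e^{-c\log^2n}$ for $n\ge n_0$. In all upper bounds, the constants $c,C,n_0$ depend only on $(d,\beta,B)$. Propositions 1 and 2 concern runs carried out to completion, regardless of the horizon.

**Proposition 1** *Let $f\in\mathcal Q(\alpha,\beta)$. The following hold with overwhelming probability.*

- *We have $|\hat y-f(\hat x)|\le\epsilon/32$.*
- *If $\epsilon\ge R^{-1/\kappa}$, then $M-\hat y\le\epsilon/16$. In this case the run makes at most $CR\epsilon^{-1}\log^6n$ pulls and has regret at most $CR\log^6n$.*

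The proof is in Appendix A.

## 3. Lower bounds under a two-sided margin condition

In this section, constants and the meaning of "$n$ large enough" may also depend on $\alpha$.

### 3.1. The minimax rate

**Theorem 1 (Minimax lower bound)** *Let $\beta>1$, $B\ge B_0$ and $\alpha\le d/\beta$. For $n$ large enough, every strategy, even one that knows $\alpha$, $V$ and $M(f)$, satisfies*
$$\sup_{f\in\mathcal Q(\alpha,\beta)}\mathbb E[R_n]\ge c\,n^{\theta}.$$

The proof is in Appendix B.2. Theorem 3 with $R_0=n^\theta$ attains this rate up to logarithms, without using $V$ or $M(f)$. So when $\alpha$ is known, the gaps do not improve the exponent.

### 3.2. Impossibility result for known gaps

**Theorem 2 (Price of adaptivity)** *Let $\beta>1$, $B\ge B_0$ and $\alpha<d/\beta$. Let $n$ be large enough and $R\ge\sqrt n$. Suppose that a strategy has $\mathbb E[R_n]\le R$ on all of $\mathcal Q(d/\beta,\beta)$.*

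1. *If it receives no extra-information, then $\sup_{f\in\mathcal Q(\alpha,\beta)}\mathbb E[R_n]\ge c\,nR^{-1/\kappa}$.*
2. *If it receives $V$, then $\sup_{f\in\mathcal Q(\alpha,\beta)}\mathbb E[R_n]\ge c\,nR^{-1/\tau}$.*

The proof is in Appendix B.3. Its change of measure follows Locatelli and Carpentier (2018). The new ingredient is a family of functions that hide a higher peak while having *exactly* the same gap distribution as a smooth function.

Call a strategy *adaptive over* $\mathcal S\subset(0,d/\beta]$ if, for every $\alpha\in\mathcal S$, its worst-case expected regret on $\mathcal Q(\alpha,\beta)$ is $\tilde O(n^{\theta(\alpha)})$. Put
$$\phi(\alpha)=\frac{\tau(\alpha)}{1+\kappa(\alpha)}.$$

**Corollary 1** *Let $\beta>1$ and $B\ge B_0$. Without extra-information, no strategy is adaptive over two distinct values of $\alpha$. With known gaps, adaptivity over $\mathcal S$ requires*
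$$\sup_{\alpha\in\mathcal S}\phi(\alpha)\le\inf_{\alpha\in\mathcal S}\theta(\alpha).\tag{3}$$
*This condition fails for $\mathcal S=\{\alpha,d/\beta\}$ whenever $D>0$ and $(\beta-2)D<1$.*

**Example.** Let $d=\beta=2$ and $\alpha=1/2$. The last column gives the regret forced at $\alpha=1/2$ by regret of order $\sqrt n$ at $\alpha=1$.

| Setting | Minimax rate | Forced regret |
|---|---|---|
| One-sided margin (Locatelli and Carpentier) | $n^{3/4}$ | $n^{5/6}$ |
| Two-sided margin | $n^{3/5}$ | $n^{2/3}$ |
| Two-sided margin, known gaps | $n^{3/5}$ | $n^{11/18}$ |

### 3.3. Discussion

Here is an informal account of the exponents. With regret $R$, a learner can search exhaustively down to the gap $\zeta=R^{-1/(1+D)}$. At that level it can overlook a region of volume about $W=\zeta^{d/\alpha}$. Suppose that such a region rises by $\epsilon$ above everything the learner has seen.

Smoothness alone requires $\epsilon^{d/\alpha}\lesssim W$. This gives the bound of Locatelli and Carpentier. The two-sided margin requires $\epsilon^\beta\lesssim W$, that is, $\epsilon\lesssim R^{-1/\kappa}$.

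If $V$ is fixed, raising the maximum by $\epsilon$ must add volume of order $\epsilon\Delta^{\beta-1}$ to the superlevel set at *every* depth $\Delta\ge\epsilon$. At large depths this can be done by lifting the visible part of $f$ by $\epsilon$. Detecting the lift costs regret $\Delta/\epsilon^2$, so it goes unnoticed only for $\Delta\gtrsim\eta=R\epsilon^2$. At smaller depths the additional volume must sit in the overlooked region. Thus $\epsilon\eta^{\beta-1}\lesssim W$, which by (2) means $\epsilon\lesssim R^{-1/\tau}$.

## 4. Learning in the presence of known gaps

### 4.1. Description of the Meta-Strategy

**The Test.** Assume that $\beta\ge2$ and that $V$ is known. Put $\Psi(\Delta)=\int_0^\Delta V$. For every $y_0\le M$,
$$\int(f-y_0)_+\,d\mu=\Psi(M-y_0).\tag{4}$$
An upper bound on this integral is therefore an upper bound on $M$. The Test estimates the integral over one of the sets $A_k$, and uses the probes to check that little is missed outside it.

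The Test is run after $\mathtt{SR}(R,l)$. Let $k$ be the largest $i\ge0$ such that $\Delta_i\ge\min\{1,R\epsilon^2\}$. Since $R\epsilon\ge1$ and $\beta\ge2$, we have $k\le q$. This is the only use of $\beta\ge2$ in the analysis of the strategy.

Put $y_0=\hat y-\Delta_k/16$ and $g(y)=(y-y_0)_+$. We estimate $\int_{A_k}g(f)\,d\mu$ by multilevel Monte Carlo (Heinrich, 2001; Giles, 2008). Draw $X$ uniformly in $A_k$ and set
$$Z_j=g(F_j)-g(F_{j-1}),$$
where $F_i$ is an evaluation of $X$ at accuracy $\Delta_i$, and $F_0=0$. For $j=1,\dots,l+1$, let $\bar Z_j$ be the average of $\lceil(\Delta_j/\epsilon)^2\log^4n\rceil$ independent copies of $Z_j$. Set
$$\hat I=\mu(A_k)\Big(g(0)+\sum_{j=1}^{l+1}\bar Z_j\Big).$$

The Test accepts if all three of the following conditions hold:

- (T1) Every probe kept after round $k+3$ of Step 3 lies in $A_k$.
- (T2) $\mu(A_k)\le V(17\Delta_k)$.
- (T3) $\hat I\le\Psi(\Delta_k/16+\epsilon)+\epsilon\mu(A_k)$.

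**Proposition 2** *Let $\beta\ge2$ and $f\in\mathcal Q(\alpha,\beta)$. The following hold with overwhelming probability.*

- *If $\epsilon\ge R^{-1/\kappa}$, the Test accepts. It makes at most $CR\epsilon^{-1}\log^7n$ pulls and has regret at most $CR\log^7n$.*
- *If $\epsilon\ge R^{-1/\tau}$ and the Test accepts, then $M-\hat y\le C\epsilon$.*

The proof is in Appendix C.1. When $D>0$, the Test thus remains reliable at precisions where the search can already fail.

The Meta-Strategy doubles its budget whenever it detects such a failure. Like the known-maximum strategy of Locatelli and Carpentier (2018), it monitors its own empirical regret. Here that regret is measured against a lower bound $L$ on $M$.

**Algorithm 2: Meta-Strategy**

*Input:* $R_0\in[\sqrt n,n]$. In Case 1 there is no extra-information. In Case 2, $V$ is given.

Set $R=R_0$, $l=1$, $L=0$ and $\Lambda=\log^8n$. Let $x_0$ be any arm. While $\Delta_l\ge R/n$, repeat the following steps.

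1. Run $\mathtt{SR}(R,l)$, followed in Case 2 by the Test. Interrupt this run as soon as it has made more than $\Lambda R/\Delta_l$ pulls, or the sum of $L-Y_t$ over its pulls exceeds $2\Lambda R$.
2. The run *succeeds* if it is not interrupted and, in Case 2, the Test accepts. If it succeeds and $\hat y-\Delta_l>L$, set $L=\hat y-\Delta_l$ and $x_0=\hat x$.
3. In Case 1, increase $l$ by one. In Case 2, increase $l$ by one after a success, and double $R$ otherwise.

After the loop, pull $x_0$ repeatedly. The strategy stops as soon as $n$ pulls have been made.

### 4.2. Main Results for the Meta-Strategy

**Theorem 3** *Let $n\ge n_0$ and $R_0\in[\sqrt n,n]$. For every $\alpha\le d/\beta$ and every $f\in\mathcal Q(\alpha,\beta)$, the Meta-Strategy satisfies the following.*

1. *In Case 1, for $\beta>1$: $\ \mathbb E[R_n]\le C\big(R_0\log^9n+nR_0^{-1/\kappa}\big)$.*
2. *In Case 2, for $\beta\ge2$: $\ \mathbb E[R_n]\le C\big((R_0+n^\theta)\log^9n+nR_0^{-1/\tau}\big)$.*

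The proof is in Appendix C.2. For $B\ge B_0$, both bounds are optimal on all classes simultaneously. Indeed, take any strategy, and let $R_0$ be the larger of $\sqrt n$ and its worst-case regret on $\mathcal Q(d/\beta,\beta)$. By Theorems 1 and 2 and the nesting of the classes, the Meta-Strategy with the same information does at least as well on every class, up to logarithmic factors.

**Corollary 2** *Let $\beta\ge2$ and $B\ge B_0$, and suppose that the gaps are known.*

1. *There is a strategy adaptive over $\mathcal S$ if and only if (3) holds.*
2. *Let $m\ge1/2$. There is a strategy with expected regret $\tilde O(n^{\max\{\theta(\alpha),m\}})$ on every $\mathcal Q(\alpha,\beta)$ if and only if*
$$m\ge\phi^*:=\frac{1}{1+\sqrt{1-(2\beta-1)^{-2}}}.$$

The threshold $\phi^*$ decreases with $\beta$. At $\beta=2$ it equals $9-6\sqrt2\approx0.5147$. So for $\beta\ge2$, known gaps give adaptivity over all classes whose minimax rate is at least $n^{0.515}$.

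Distant smoothness values can also be easier to combine than close ones. For $d=\beta=3$, one strategy is adaptive over $(0,3/4]\cup\{1\}$, but none is adaptive over $\{\alpha,1\}$ when $3/4<\alpha<1$. Both claims follow from (3) and from (12) below.

Finally, suppose that $M$ is known instead of $V$. Replace the Test by the check $\hat y\ge M-\epsilon$, and take $R_0=\sqrt n$. The proof of Theorem 3 then applies with $\delta_*=0$, and gives regret $\tilde O(n^\theta)$ for every $\alpha$ and every $\beta>1$. For adaptivity on these classes, the single number $M(f)$ is thus strictly more useful than the whole function $V$.

## Appendix A. Proofs of Section 2

### A.1. Proof of Proposition 1

**Step 1: Accurate evaluations.** An evaluation at accuracy $\Delta$ errs by more than $\Delta$ with probability at most $p_n=2e^{-(\log^2n)/2}$. A run makes polynomially many evaluations. So with overwhelming probability all of them are accurate, and we work on this event. The first claim follows.

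**Step 2: The active sets.** Call level $i$ *resolved* if $\Delta_i\ge R^{-1/(1+D)}$. We show by induction that every resolved $i\le q$ satisfies
$$\mathcal X(\Delta_i)\subset A_i\subset\mathcal X(17\Delta_i).\tag{5}$$
This is clear for $i=0$. For resolved $i\ge1$ we have $w_i\le\Delta_i^{\beta+D}=\Delta_i^{d/\alpha}$. By Assumption 1, any two points $x,y$ in one cube of level $i$ therefore satisfy $u(y)\le2u(x)+\Delta_i$.

If $u(x)\le\Delta_i$, then $x\in A_{i-1}$, and the center of its cube has evaluation at least $M-2u(x)-2\Delta_i\ge M-4\Delta_i$. No evaluation exceeds $M+\Delta_i$, so this cube is kept.

Letting $u(x)\to0$ shows that the largest evaluation is at least $M-2\Delta_i$. A kept center thus has gap at most $8\Delta_i$, and every point of its cube has gap at most $17\Delta_i$. This proves (5).

**Step 3: The probes.** Condition on Step 1 of the algorithm, and let $i\le q$ be resolved. By (5), $\mu(A_i)\le B(17\Delta_i)^\beta$. Hence, for any set $E\subset A_i$ determined before the probes are drawn,
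$$\mathbb P(E\text{ contains no probe})\le\exp\big(-c\,\mu(E)\,w_i^{-1}\log^2n\big).\tag{6}$$

Let $\delta_P$ be the smallest gap of a probe. The elimination rule has the following consequences.

- (a) The best probe is never removed, so $M-\hat y\le\delta_P+\epsilon/32$.
- (b) A probe kept after round $j$ has gap at most $\delta_P+5\Delta_j$.
- (c) A probe with gap at most $\Delta_j$ is kept after round $j$.

Assume from now on that $\epsilon\ge R^{-1/\kappa}$. By (2), $(R\epsilon^\beta)^{1/(\beta-1)}\ge R^{-1/(1+D)}$, so all levels $i\le q$ are resolved. The maximality of $q$ gives $w_q\le2^{\beta-1}\epsilon^\beta$.

The set $\mathcal X(\epsilon/32)$ lies in $A_q$ and has volume at least $c\epsilon^\beta$. By (6), with overwhelming probability,
$$\delta_P\le\epsilon/32.\tag{7}$$
By (a), it follows that $M-\hat y\le\epsilon/16$.

**Step 4: The cost.** At level $i$, the algorithm evaluates at most $2^d\mu(A_{i-1})/w_i\le CR\Delta_i$ centers. Each has gap at most $34\Delta_i$. This takes at most $CR\Delta_i^{-1}\log^2n$ pulls, with regret at most $CR\log^2n$.

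By (b) and (7), the probes evaluated in round $j$ lie in $\mathcal X(11\Delta_j)$. Since $\beta>1$, a uniform point of $A_i$ lies in this set with probability at most
$$\min\{1,B^2(11\Delta_j/\Delta_i)^\beta\}\le C\Delta_j/\Delta_i.$$
The expected number of such probes from $A_i$ is thus at most $CR\Delta_j\log^2n$. As $R\Delta_j\ge1/32$, Chernoff's inequality bounds the actual number by twice this quantity, with overwhelming probability.

Summing over $i$, round $j$ takes at most $CR\Delta_j^{-1}\log^5n$ pulls, with regret at most $CR\log^5n$. Summing over levels and rounds finishes the proof. ∎

## Appendix B. Proofs of Section 3

Throughout this appendix $B\ge B_0$, and constants may depend on $(d,\alpha,\beta,B)$. Put
$$V_0(\Delta)=\min\{1,B\Delta^\beta\},\qquad\bar r(\Delta)=(B\Delta^\beta)^{1/d},\qquad u_0(x)=(|x|^d/B)^{1/\beta}.$$
Thus $u_0(x)\le\Delta$ exactly when $|x|\le\bar r(\Delta)$. The choice of $B_0$ gives
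$$\bar r(\Delta')-\bar r(2\Delta'/3)\ge2\Delta^{\beta/d}\qquad\text{whenever }\Delta'\ge\Delta/2.\tag{8}$$

We use Pinsker's inequality and the chain rule for divergences. For two reward functions $f,f'$ and a stopping time $\sigma\le n$, the laws of the history up to $\sigma$ have divergence $\frac12\mathbb E_f\sum_{t\le\sigma}(f-f')^2(X_t)$.

### B.1. Functions with a prescribed gap distribution

We define functions through their level sets.

**Lemma 1** *Let $(\mathcal L(\Delta))_{\Delta\ge0}$ be a nondecreasing family of nonempty closed subsets of $[0,1]^d$, with $\mathcal L(1/2)=[0,1]^d$. Suppose that $|x-y|\ge\Delta^{1/\alpha}$ whenever $x\in\mathcal L(\Delta/2)$ and $y\in[0,1]^d\setminus\mathcal L(\Delta)$.*

*Put $u(x)=\inf\{\Delta:x\in\mathcal L(\Delta)\}$. Then for every $M\in[1/2,1]$, the function $M-u$ has values in $[0,1]$, has maximum $M$, and satisfies Assumption 1. Its gap distribution is $V(\Delta)=\lim_{\Delta'\downarrow\Delta}\mu(\mathcal L(\Delta'))$.*

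**Proof** Assumption 1 is trivial when $u(y)\le2u(x)$. Otherwise, every $\Delta\in(2u(x),u(y))$ has $x\in\mathcal L(\Delta/2)$ and $y\notin\mathcal L(\Delta)$. Letting $\Delta\uparrow u(y)$ gives $u(y)\le|x-y|^\alpha$. The other claims follow from $\{u\le\Delta\}=\bigcap_{\Delta'>\Delta}\mathcal L(\Delta')$. ∎

By (8) and Lemma 1, the function $f_0=\frac12-u_0$ belongs to $\mathcal Q(d/\beta,\beta)$ and has gap distribution $V_0$.

**Lemma 2** *Let $D>0$. There is $c_0>0$ with the following property. Suppose that $\epsilon,\eta,\zeta>0$ satisfy*
$$4\epsilon\le\eta\le c_0\zeta,\qquad\zeta\le c_0,\qquad\epsilon\eta^{\beta-1}=\zeta^{\beta+D}.$$
*Then there are $K\ge c\zeta^{-D}$ disjoint cubes $H_1,\dots,H_K\subset\{\zeta\le u_0\le2\zeta\}$, and functions $u_*$, $u_j$, $\tilde u_j$ for $1\le j\le K$, such that:*

1. *For $M\in[1/2,1]$, both $M-u_j$ and $M-\tilde u_j$ belong to $\mathcal Q(\alpha,\beta)$ and have maximum $M$. The first has gap distribution exactly $V_0$.*
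2. *The functions $u_*,u_j,\tilde u_j$ all lie between $0$ and $u_0+\epsilon$.*
3. *Outside $H_j$, we have $\tilde u_j=u_0+\epsilon$, $\ u_j\ge\max\{\epsilon,u_0\}$, and $|u_j-u_*|\le C\zeta^{1+D}$.*
4. *On $\{u_0\le\eta/2\}$, we have $u_j=u_0+\epsilon$.*

**Proof** Each level set will be the union of a cube at the origin and a small cube inside $H_j$.

**Step 1: The radius of the small cube.** Put
$$e_0(\Delta)=B\big[\Delta^\beta-(\Delta-\epsilon)_+^\beta\big],\qquad\rho_0=\tfrac12e_0^{1/d}.$$
The ratio $e_0(\Delta)/\Delta^{\beta-1}$ equals $B\Delta$ for $\Delta\le\epsilon$. For $\Delta\ge\epsilon$, it equals $B\epsilon\,[1-(1-z)^\beta]/z$ with $z=\epsilon/\Delta$. By concavity of $1-(1-z)^\beta$, the ratio is nondecreasing in $\Delta$ and lies between $B\min\{\Delta,\epsilon\}$ and $B\beta\epsilon$.

It follows that $\Delta\rho_0'(\Delta)\ge\frac{\beta-1}{d}\rho_0(\Delta)$. It also follows that, for $\Delta\le8\zeta$,
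$$\frac{e_0(\Delta)}{\Delta^{d/\alpha}}\ge B\epsilon(8\zeta)^{-1-D}=B\,8^{-1-D}(\zeta/\eta)^{\beta-1}.$$
Let $b=(1-2^{-1/\alpha})^{-1}$. For $c_0$ small, these two bounds give $\rho_0'(\Delta)\ge\frac b\alpha\Delta^{1/\alpha-1}$ on $(0,8\zeta]$.

Define
$$\rho(\Delta)=\begin{cases}\rho_0(\Delta),&\Delta\le\eta,\\ \rho_0(\eta)+b\big(\min\{\Delta,8\zeta\}^{1/\alpha}-\eta^{1/\alpha}\big),&\Delta>\eta.\end{cases}$$
Then $\rho\le\rho_0$, $\ 0\le\rho'\le\rho_0'$ almost everywhere, and $\rho\le C\zeta^{1/\alpha}$. Moreover,
$$\rho(\Delta)-\rho(\Delta/2)\ge\Delta^{1/\alpha}\qquad\text{for }\Delta\le8\zeta.\tag{9}$$

Put $e=(2\rho)^d$ and $G(\Delta)=B\Delta^\beta-e(\Delta)$. The difference $G(\Delta)-B(\Delta-\epsilon)_+^\beta=e_0(\Delta)-e(\Delta)$ is nondecreasing and vanishes on $[0,\eta]$. So $G$ is continuous, zero on $[0,\epsilon]$, and strictly increasing afterwards.

Define $u_*(x)\ge\epsilon$ by $G(u_*(x))=|x|^d$. Then $u_0\le u_*\le u_0+\epsilon$, with equality on the right when $u_0\le\eta-\epsilon$.

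**Step 2: The level sets.** The cube $[\bar r(\zeta),\bar r(2\zeta)]^d$ lies in $\{\zeta\le u_0\le2\zeta\}$ and has side $c\zeta^{\beta/d}$. For $c_0$ small, it contains $K\ge c\zeta^{-D}$ disjoint closed cubes $H_j$ of radius $\rho(8\zeta)$. Let $T_j(\Delta)$ be the closed cube of radius $\rho(\Delta)$ concentric with $H_j$. Its volume is $e(\Delta)$. Set
$$\mathcal L(\Delta)=T_j(\Delta)\ \ \text{for }\Delta<\epsilon,\qquad\mathcal L(\Delta)=T_j(\Delta)\cup[0,r(\Delta)]^d\ \ \text{for }\Delta\ge\epsilon.$$
We make two choices of $r$.

*For $u_j$*, let $r(\Delta)$ be the largest $r\in[0,1]$ such that $\mu(T_j(\Delta)\cup[0,r]^d)\le B\Delta^\beta$. By continuity in $r$, we have $\mu(\mathcal L(\Delta))=V_0(\Delta)$ for $\Delta\ge\epsilon$. The same identity holds for $\Delta<\epsilon$, where $e(\Delta)=B\Delta^\beta$.

For $\Delta<\Delta'$, the monotonicity of $G$ gives
$$\mu\big(T_j(\Delta')\cup[0,r(\Delta)]^d\big)\le B\Delta^\beta+e(\Delta')-e(\Delta)\le B\Delta'^\beta,$$
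so $r$ is nondecreasing. Furthermore,
$$\min\{1,G(\Delta)\}\le r(\Delta)^d\le B\Delta^\beta.\tag{10}$$
When $\Delta<\zeta$ the two cubes are disjoint, and so $r(\Delta)^d=G(\Delta)$.

*For $\tilde u_j$*, let $r(\Delta)=\min\{1,\bar r(\Delta-\epsilon)\}$. Since $e\le e_0$, we have $\mu(\mathcal L(\Delta))\le B\Delta^\beta$, with equality for $\Delta\le\eta$. For $\eta<\Delta\le1$, the volume is at least $\min\{1,B(3\Delta/4)^\beta\}\ge\Delta^\beta$. So Assumption 2 holds.

For both choices and all $\Delta\ge\epsilon$,
$$\min\{1,\bar r(\Delta-\epsilon)\}\le r(\Delta)\le\bar r(\Delta),\quad\text{with equality on the left if }\Delta\le\eta.\tag{11}$$
In particular $\mathcal L(1/2)=[0,1]^d$, because $B\ge4^\beta$.

**Step 3: Smoothness.** Let $x\in\mathcal L(\Delta/2)$ and $y\notin\mathcal L(\Delta)$, so that $\Delta<1/2$. There are three cases.

- Suppose that $\Delta\ge2\epsilon$ and $|x|\le r(\Delta/2)$. Since $r(\Delta)<|y|\le1$, (11) gives $|y|>\bar r(\Delta-\epsilon)$. We also have $r(\Delta/2)\le\bar r(\frac23(\Delta-\epsilon))$. For $\Delta\le\eta$ this follows from the equality in (11), and for $\Delta>\eta\ge4\epsilon$ from the upper bound. By (8), $|x-y|\ge\Delta^{\beta/d}\ge\Delta^{1/\alpha}$.
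- Suppose that $x\in T_j(\Delta/2)$ and $\Delta\le8\zeta$. Then (9) gives $|x-y|\ge\Delta^{1/\alpha}$.
- Suppose that $x\in T_j(\Delta/2)$ and $\Delta>8\zeta$. Then $|x|\le\bar r(2\zeta)\le r(\Delta/2)$ by (11), and the first case applies.

Lemma 1 now gives claim 1.

**Step 4: Comparison of the functions.** Claim 2 follows from (11) and Step 1. The identity for $\tilde u_j$ in claim 3 is immediate.

Outside $H_j$, we have $u_j(x)=\inf\{\Delta\ge\epsilon:|x|\le r(\Delta)\}$. By (10), $\max\{\epsilon,u_0\}\le u_j\le u_*$ there. Moreover $u_j=u_*$ wherever $u_*<\zeta$, since $r^d=G$ below $\zeta$. This proves claim 4.

Where $u_*\ge\zeta$, the identity $B(u_*^\beta-u_0^\beta)=e(u_*)$ gives
$$u_*-u_0\le\frac{e(u_*)}{Bu_*^{\beta-1}}\le\frac{C\zeta^{\beta+D}}{\zeta^{\beta-1}}=C\zeta^{1+D}.$$
This completes claim 3. ∎

### B.2. Proof of Theorem 1

All members of $\mathcal Q(\alpha,\beta)$ used below have maximum $1/2$ and gap distribution $V_0$. We fix the strategy with these inputs.

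**The case $D>0$.** Let $\epsilon=c_1n^{-1/(1+\kappa)}$, with $c_1$ small. Put $\eta=4\epsilon$ and $\zeta=(\epsilon\eta^{\beta-1})^{1/(\beta+D)}$. Then $\zeta^{1+D}\le C\epsilon^\kappa$ and $\eta/\zeta\to0$, so Lemma 2 applies for large $n$. Let $f_j=\frac12-u_j$. We use $f_*=\frac12-u_*$ only as a reference for the change of measure.

Put $N=\lceil n\epsilon/\zeta\rceil\le n$. Let $\sigma$ be the time of the $N$-th pull in $\bigcup_iH_i$, or $n$ if there is none. Let $N_j$ count the pulls in $H_j$ up to time $\sigma$. Since $\sum_jN_j\le N$, some $j$ has $\mathbb E_*N_j\le N/K$.

By claims 2 and 3 of Lemma 2, the divergence between the stopped histories under $f_*$ and $f_j$ is at most
$$C\zeta^2N/K+Cn\zeta^{2+2D}\le Cn\epsilon^{1+\kappa}.$$
For $c_1$ small this is at most $1/8$, so the total variation distance is at most $1/4$. Also $\mathbb P_*(N_j>N/2)\le2/K\le1/4$ for large $n$. Hence $\mathbb P_j(N_j\le N/2)\ge1/2$.

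Consider this event under $f_j$. If $\bigcup_iH_i$ is pulled at least $N$ times, then at least $N/2$ pulls have gap at least $\zeta$. Otherwise $\sigma=n$, and at least $n/2$ pulls fall outside $H_j$ and have gap at least $\epsilon$. In both cases $R_n\ge n\epsilon/2$. Therefore $\mathbb E_j[R_n]\ge n\epsilon/4=c_1n^\theta/4$.

**The case $D=0$.** Let $\epsilon=n^{-1/2}$, $h=\bar r(\epsilon)/2$ and $z=(h,\dots,h)$. Define $u_1$ by the level sets
$$\mathcal L(\Delta)=\big\{x\in[0,1]^d:\ |x-z|\le\max\{\bar r(\Delta)/2,\ \bar r(\Delta)-h\}\big\}.$$
They have volume $V_0(\Delta)$, and their radius grows at least half as fast as $\bar r$. By (8) and Lemma 1, $f_1=\frac12-u_1$ belongs to $\mathcal Q(d/\beta,\beta)$.

The functions $u_0$ and $u_1$ agree outside $[0,2h]^d$ and are at most $\epsilon$ inside it. So the laws of the history under $f_0$ and $f_1$ are at total variation distance at most $1/2$. Every $x$ has $|x|\ge h/2$ or $|x-z|\ge h/2$, which gives $u_0+u_1\ge4^{-d/\beta}\epsilon$. Thus $\mathbb E_0[R_n]+\mathbb E_1[R_n]\ge4^{-d/\beta}\sqrt n/2$. ∎

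### B.3. Proof of Theorem 2

If $R>n^\theta$, then $nR^{-1/\tau}\le nR^{-1/\kappa}\le n^\theta$, and Theorem 1 gives both claims. Assume that $R\le n^\theta$. Let $R'=C_1R$, with $C_1$ a large constant, and put $\zeta=R'^{-1/(1+D)}$. Since $n\ge R^{1+1/\kappa}\ge R^{2/\kappa}$ and $\kappa<1+D$, we have $n\zeta^2\to\infty$.

**Known gaps.** Put $\epsilon=R'^{-1/\tau}$ and $\eta=R'\epsilon^2$. By (2), $\epsilon\eta^{\beta-1}=\zeta^{\beta+D}$. Since $\tau>1$,
$$\eta/\epsilon=(\zeta/\eta)^{\beta-1}=R'\epsilon\to\infty.$$
So Lemma 2 applies for large $n$. Let $f_j=\frac12+\epsilon-u_j$. The strategy receives the same input $V_0$ under $f_0$ and under every $f_j$.

Let $N_j$ be the number of pulls in $H_j$. Under $f_0$ the expected regret is at most $R$. Hence the expected number of pulls in $\{u_0>\eta/2\}$ is at most $2R/\eta$, and some $j$ satisfies
$$\mathbb E_0N_j\le\frac{R}{K\zeta}\le\frac{C}{C_1\zeta^2}.$$

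By Lemma 2, $|f_j-f_0|$ is at most $3\zeta$ on $H_j$, at most $\epsilon$ outside $H_j$, and zero on $\{u_0\le\eta/2\}$. Therefore, for $C_1$ large,
$$\mathrm{KL}(\mathbb P_0,\mathbb P_j)\le\frac{R\epsilon^2}{\eta}+\frac92\zeta^2\,\mathbb E_0N_j\le\frac{C}{C_1}\le\frac18.$$

Since $n\zeta^2\to\infty$, Markov's inequality gives $\mathbb P_0(N_j>n/2)\le1/4$ for large $n$. By Pinsker's inequality, $\mathbb P_j(N_j\le n/2)\ge1/2$. Under $f_j$, each pull outside $H_j$ has gap at least $\epsilon$. Thus
$$\mathbb E_j[R_n]\ge n\epsilon/4\ge c\,nR^{-1/\tau}.$$

**No extra-information.** Put $\eta=4\epsilon$, and define $\epsilon$ by $\epsilon\eta^{\beta-1}=\zeta^{\beta+D}$. By (2), $\epsilon$ is a constant multiple of $R'^{-1/\kappa}$. So $\eta/\zeta\to0$, and Lemma 2 applies.

Let $f_j=\frac12+\epsilon-\tilde u_j$, which equals $f_0$ outside $H_j$. The preceding argument applies, without the first term of the divergence. It gives $\mathbb E_j[R_n]\ge n\epsilon/4\ge c\,nR^{-1/\kappa}$. ∎

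### B.4. Proof of Corollary 1

Suppose that a strategy is adaptive over $\mathcal S$, and let $\alpha,\gamma\in\mathcal S$. Since the classes are nested, Theorem 2 applies with $R=\tilde O(n^{\theta(\gamma)})$.

Without extra-information, take $\alpha<\gamma$. We obtain $1-\theta(\gamma)/\kappa(\alpha)\le\theta(\alpha)$, that is, $\theta(\gamma)\ge\theta(\alpha)$. This is impossible, because $\theta$ is strictly decreasing in $\alpha$.

With known gaps and $\alpha<d/\beta$, we obtain $1-\theta(\gamma)/\tau(\alpha)\le\theta(\alpha)$, that is, $\phi(\alpha)\le\theta(\gamma)$. For $\alpha=d/\beta$ this inequality holds trivially, since $\phi(d/\beta)=1/2$. This proves (3).

Finally, let $v=(1+D)/(\beta+D)$, which ranges over $[1/\beta,1)$. Then $\kappa=\beta v$ and $\tau=(2\beta-1)v/(1+(\beta-1)v)$, so
$$\phi=\frac{2\beta-1}{2\beta-1+v^{-1}+\beta(\beta-1)v}.$$
Consequently
$$\phi>\tfrac12\iff(\beta v-1)\big((\beta-1)v-1\big)<0\iff D>0\ \text{ and }\ (\beta-2)D<1.\tag{12}$$
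As $\theta(d/\beta)=1/2$, the last claim follows. ∎

## Appendix C. Proofs of Section 4

### C.1. Proof of Proposition 2

We keep the notation of Appendix A, and work on the event that all evaluations are accurate.

**Step 1: The integral.** Condition on the run of $\mathtt{SR}$. The noise law depends only on the arm, so the expectations telescope:
$$g(0)+\sum_{j=1}^{l+1}\mathbb EZ_j=\mathbb E\,g(F_{l+1}).$$
Since $g$ is 1-Lipschitz, the right side is within $\epsilon/2+p_n$ of $\mathbb E\,g(f(X))$.

We always have $|Z_j|\le1$, and $|Z_j|\le3\Delta_j$ when both of its evaluations are accurate. Truncating $Z_j$ at $\pm3\Delta_j$ therefore changes its mean by at most $2p_n$, and changes none of the observed copies on our event.

By Hoeffding's inequality, the average of the truncated copies is within $\epsilon/(4(l+1))$ of its mean, except with probability at most $2\exp\big(-\log^4n/(288(l+1)^2)\big)$. Recall that $l\le\frac12\log_2n$ and $\epsilon\ge n^{-1/2}$. Hence, with overwhelming probability,
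$$\Big|\hat I-\int_{A_k}(f-y_0)_+\,d\mu\Big|\le\epsilon\,\mu(A_k).\tag{13}$$
The Test makes at most $C\epsilon^{-2}\log^7n\le CR\epsilon^{-1}\log^7n$ pulls.

**Step 2: Acceptance.** Assume that $\epsilon\ge R^{-1/\kappa}$. Then $k\le q$ is resolved, and (5) gives (T2).

By (b) and (7), a probe kept after round $k+3$ has gap at most $\epsilon/32+5\Delta_k/8\le\Delta_k$. By (5) it lies in $A_k$, which gives (T1).

By Proposition 1, $M-y_0\le\Delta_k/16+\epsilon$. So (4) and (13) give (T3).

Each pull of the Test has gap at most $17\Delta_k\le34R\epsilon^2$. Its regret is thus at most $CR\log^7n$.

**Step 3: Little volume is missed.** Assume now that $\epsilon\ge R^{-1/\tau}$. Let $i$ be the largest resolved level with $i\le k$. We claim that
$$w_i\le2^{\beta-1}\epsilon\,\Delta_k^{\beta-1}.\tag{14}$$
If $i=k$, this follows from $R\epsilon\ge1$. If $i<k$, then $\Delta_i<2R^{-1/(1+D)}$ and $\Delta_k\ge R\epsilon^2$. By (2),
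$$2^{1-\beta}w_i\le R^{-\frac{\beta+D}{1+D}}\le R^{\beta-1}\epsilon^{2\beta-1}\le\epsilon\,\Delta_k^{\beta-1},$$
which proves (14).

Consider the sets $\mathcal X(\Delta_k/32)$ and $E=\mathcal X(\Delta_k/8)\setminus A_k$. Both lie in $A_i$ by (5), and both are determined before the probes are drawn. The first has volume at least $cw_i$, by (14) and $\epsilon\le\Delta_k$. By (6), the following hold with overwhelming probability:

- $\delta_P\le\Delta_k/32$.
- Either $\mu(E)\le w_i$, or $E$ contains a probe.

By (c), a probe in $E$ is kept after round $k+3$ and violates (T1). So acceptance implies $\mu(E)\le w_i$.

**Step 4: Conclusion.** Suppose that the Test accepts, and put $\delta=M-\hat y$. By (a), $\delta\le\Delta_k/16$, so $M-y_0\le\Delta_k/8$. Hence
$$\int_{[0,1]^d\setminus A_k}(f-y_0)_+\,d\mu\le\frac{\Delta_k}{8}\,\mu(E)\le C\epsilon\Delta_k^\beta.$$
Combining this with (4), (13), (T2) and (T3) gives
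$$\Psi(\Delta_k/16+\delta)-\Psi(\Delta_k/16+\epsilon)\le2\epsilon V(17\Delta_k)+C\epsilon\Delta_k^\beta\le C\epsilon\Delta_k^\beta.$$
If $\delta>\epsilon$, the left side is at least $(\delta-\epsilon)V(\Delta_k/16)\ge c(\delta-\epsilon)\Delta_k^\beta$. Therefore $\delta\le C\epsilon$. ∎

### C.2. Proof of Theorem 3

Put $\delta_*=R_0^{-1/\kappa}$ in Case 1, and $\delta_*=R_0^{-1/\tau}$ in Case 2.

**Step 1: A favorable event.** Each iteration halves $n\Delta_l/R$, so there are at most $\log_2n$ runs. Each has $\sqrt n\le R\le n\Delta_l$. View each run as the beginning of a completed run, and apply Propositions 1 and 2 conditionally on the past.

With overwhelming probability, their conclusions hold for all runs. By the sub-Gaussian Azuma inequality, we may also assume that the noise summed over any time interval is at most $\sqrt n\log n$ in absolute value. The complement of this event contributes $O(1)$ to the expected regret. On the event, $L\le f(x_0)\le M$ at all times.

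**Step 2: The budget stays small.** A run with $\Delta_l\ge R^{-1/\kappa}$ has regret at most $\Lambda R$ and makes at most $\Lambda R/\Delta_l$ pulls, for $n\ge n_0$. Its partial sums of $L-Y_t$ are at most $\Lambda R+\sqrt n\log n\le2\Lambda R$. So it succeeds, unless the horizon is reached first.

If $R\ge n^\theta$, then $\Delta_l\ge R/n\ge R^{-1/\kappa}$, so $R$ is not doubled again. Hence $R\le\bar R$ throughout, where $\bar R=R_0$ in Case 1 and $\bar R=\max\{R_0,2n^\theta\}$ in Case 2.

**Step 3: The lower bound $L$ is accurate.** Let $l$ be the current index. Every $l'$ with $1\le l'<l$ and $\Delta_{l'}\ge\delta_*$ has had a successful run with $M-\hat y\le C\Delta_{l'}$.

In Case 1, this follows from Step 2 and Proposition 1. In Case 2, the index advances only after a success, and Proposition 2 applies because $\Delta_{l'}\ge R_0^{-1/\tau}\ge R^{-1/\tau}$.

Take the largest such $l'$, or use $M-L\le1$ if there is none. This gives
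$$M-L\le C\max\{\Delta_l,\delta_*\}.\tag{15}$$

**Step 4: The regret.** Consider a run with $N$ pulls. Neither interruption rule was triggered before its last pull. Thus $N\le\Lambda R/\Delta_l+1$, and by (15) the regret of the run is
$$N(M-L)+\sum_t\big(L-f(X_t)\big)\le CN(\Delta_l+\delta_*)+2\Lambda R+\sqrt n\log n+1\le C\Lambda\bar R+CN\delta_*.$$

After the loop we have $\Delta_l<\bar R/n$. By (15), the remaining pulls cost at most $C(\bar R+n\delta_*)$ in total. Summing over the runs gives $R_n\le C(\bar R\log^9n+n\delta_*)$. ∎

### C.3. Proof of Corollary 2

For $m\in[1/2,1]$, we have $1-m/\tau\le\theta$ if and only if $m\ge\phi$. So by Theorem 3, the Meta-Strategy with $R_0=n^m$ has regret $\tilde O(n^{\max\{\theta(\alpha),m\}})$ at every $\alpha$ with $\phi(\alpha)\le m$.

For claim 1, taking $m=\inf_{\mathcal S}\theta$ shows that (3) is sufficient. It is necessary by Corollary 1.

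For claim 2, the formula for $\phi$ in Appendix B.4 is maximized at $v=1/\sqrt{\beta(\beta-1)}$. For $\beta\ge2$ this point lies in $(1/\beta,1)$, so it corresponds to some $\alpha^*<d/\beta$. The maximal value is $\phi(\alpha^*)=\phi^*$. Taking $R_0=n^{\phi^*}$ therefore proves sufficiency.

Conversely, let $1/2\le m<\phi^*$, and suppose that the stated bound holds on every class. Then the regret on $\mathcal Q(d/\beta,\beta)$ is $\tilde O(n^m)$. By Theorem 2, the regret exponent at $\alpha^*$ is at least $1-m/\tau(\alpha^*)>\theta(\alpha^*)$. Since $\kappa(\alpha^*)>\tau(\alpha^*)$, we also have $\theta(\alpha^*)>\phi^*>m$. So this exponent exceeds $\max\{\theta(\alpha^*),m\}$, which is a contradiction. ∎
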